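\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\kl}[2]{D_{\mathrm{KL}}\left(#1 \,\Vert\, #2\right)}
\newcommand{\coorora}{\mathsf{Coordinate\ Oracle}}
\newcommand{\subcora}{\mathsf{Subcube\ Oracle}}
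\newcommand{\stanora}{\mathsf{General\ Oracle}}
\newcommand{\local}{\mathsf{LocalTest}}

\begin{document}

\title{A Short Proof for High-Dimensional Identity Testing\\ with Coordinate Conditional Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blanca, Chen, \v{S}tefankovi\v{c} and Vigoda proved that identity to a balanced $n$-dimensional distribution satisfying approximate tensorization of entropy can be tested, in KL divergence, with $\widetilde{O}(n/\eps)$ full and coordinate conditional samples. Their theorem consists of three query bounds, obtained from three different one-dimensional testers. We give a short, self-contained proof of a single bound that implies all three. It uses one quadratic statistic, and its only tail bounds are those of Markov and Chebyshev. In contrast to the original proof and its later simplification by Gay, He, Kocurek and O'Donnell, it calls no existing tester and has no bucketing, Poissonization or majority amplification. When the tensorization and balance parameters are constant, it also improves the query complexity to $O((n/\eps)\log(n/\eps))$.
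\end{abstract}

\section{Introduction}

In identity testing, an algorithm knows a visible distribution $\mu$, samples from a hidden distribution $\pi$, and must tell whether $\pi=\mu$ or $\pi$ is $\eps$-far from $\mu$. On a domain of size $N$, the worst-case cost in total variation distance is $\Theta(\sqrt{N}/\eps^2)$ independent samples~\cite{Pan08,VV17}. On a product space $\KK^n$ with $|\KK|=k$, this is exponential in the dimension.

Conditional sampling oracles~\cite{CFGM13,CRS15} remove this obstacle. The $\subcora$~\cite{BC18,CCKLW21} lets the tester fix any set of coordinates and sample the rest. Blanca, Chen, \v{S}tefankovi\v{c} and Vigoda~\cite{BCSV23} showed that far less is often enough: independent samples from $\pi$ (the $\stanora$), together with samples of one coordinate given all the others (the $\coorora$). Their main theorem is the subject of this paper. Their hardness result and lower bounds are separate theorems, which we do not revisit.

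\medskip
\noindent\textbf{Algorithmic results.\ }
The theorem rests on the following property of the visible distribution.

\begin{definition}[Approximate Tensorization of Entropy]
\label{def:AT}
Let $C\ge1$. A distribution $\mu$ on $\KK^n$ has \emph{approximate tensorization} with constant $C$ when every distribution $\pi$ supported inside the support of $\mu$ obeys
\begin{equation}
\label{eq:AT}
\kl{\pi}{\mu}\le C\sum_{i=1}^n \E_{x\sim\pi_{n\setminus i}}\Big[\kl{\pi_i(\cdot\mid x)}{\mu_i(\cdot\mid x)}\Big].
\end{equation}
Here $\pi_{n\setminus i}$ is the law of the coordinates other than $i$, and $\pi_i(\cdot\mid x)$, $\mu_i(\cdot\mid x)$ are the laws of coordinate $i$ when the others equal $x$.
\end{definition}

\begin{theorem}
\label{thm:main}
Fix $C\ge 1$ and $\eta\in(0,1/2]$. Let $\mu$ be a distribution on $\KK^n$ with a description of polynomial size and approximate tensorization with constant $C$. Suppose the probabilities $\mu_i(a\mid x)$ are all at least $\eta$ and are computable in polynomial time. Then $\pi=\mu$ can be distinguished from $\kl{\pi}{\mu}\ge\eps$ in polynomial time, with $O\big(\frac n\eps\log(2+\frac n\eps)\big)$ queries to the $\coorora$ and the $\stanora$.
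\end{theorem}

With $\widetilde O(n/\eps)$ queries this is \cite[Theorem~1.2]{BCSV23}. Its detailed form, \cite[Theorem~4.1]{BCSV23}, lets $k$, $C$ and $\eta$ vary with $n$, allows $\mu$ to have zeros, and gives three query bounds. We prove one bound, Theorem~\ref{thm:detailed}, and read off all three in Corollary~\ref{cor:three}.

\medskip
\noindent\textbf{Earlier proofs.\ }
The proof in~\cite{BCSV23} uses \eqref{eq:AT} to pass to one coordinate, locates a useful dyadic scale by a reverse Markov inequality, and runs an amplified one-dimensional tester at every scale. Most of the work lies in the one-dimensional problem, which is solved three times. The first tester flattens the distribution and calls the $\ell_2$ tester of~\cite{DK16}. The second adds a split into heavy and light labels and a Bernoulli test. The third is for $k=2$ and is analysed in three cases by Chernoff bounds.

The simplest earlier proof we know is that of Gay, He, Kocurek and O'Donnell~\cite{GHKO25}, who also extend the theorem to mixtures. For a single component their bound is
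\[
O\Big(\sqrt{k}\,\log\frac1\eta\cdot\log\log\frac1\eta\cdot\frac{Cn}{\eps}\log^2\frac{Cn}{\eps}\Big).
\]
They need only one local tester, which they obtain by comparing KL divergence with Hellinger distance and amplifying the Hellinger tester of~\cite{DKW18}. The statistical work is then inside that tester, which checks the light labels separately and applies a Poissonized $\chi^2$ test to the heavy ones. For the bound proportional to $1/\sqrt\eta$ they refer back to~\cite{BCSV23}; see \cite[Remark~25]{GHKO25}.

Our proof occupies Sections~\ref{subsec:alg} and~\ref{subsec:local} and imports no result on testing. The one-dimensional problem takes one application of the inequality $\ln y\le y-1$ to each of three terms, and one variance computation. The reduction to one dimension takes two geometric series and a harmonic sum.

\section{Overview of Techniques}
\label{sec:overview}

As in~\cite{BCSV23}, choose $i$ uniformly and $x\sim\pi_{n\setminus i}$, and let $p=\pi_i(\cdot\mid x)$ and $q=\mu_i(\cdot\mid x)$. If $\pi=\mu$ then $p=q$. If $\kl{\pi}{\mu}\ge\eps$ then $\kl pq$ has mean at least $\eps/(Cn)$, by~\eqref{eq:AT}.

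To test one pair $(p,q)$, it is natural to estimate $\sum_a (p(a)-q(a))^2/q(a)$, which bounds $\kl pq$ from above. Small values of $q(a)$ spoil the variance, and this is why light labels are usually treated apart. We instead add a small constant to every $q(a)$, without renormalizing. This controls the variance, and the smoothed sum can still be compared directly with the KL divergence. The outcome is the following lemma.

\begin{lemma}
\label{lem:local}
Let $q$ be a known distribution on $k$ labels whose nonzero probabilities are at least $\eta$, where $0<\eta\le1/k$, and put $\Lambda=1+2\ln\frac{1}{k\eta}$. For every $\gamma>0$ and integer $m\ge1$ there is a test $\local(q,\gamma,m)$ that takes $2m$ samples from an unknown distribution $p$ supported inside the support of $q$, performs $O(k+m)$ arithmetic operations, and either passes or fails. Say that it \emph{errs} if it fails when $p=q$, or passes when $\kl pq\ge\gamma$. Then it errs with probability at most
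\[
\frac{144\,\Lambda\sqrt k}{m\gamma}.
\]
\end{lemma}

A mean of $\eps/(Cn)$ may come from many small divergences or from a few large ones. We cover both by testing the $t$-th sampled pair at distance $\gamma=t\theta$, where $\theta=\eps/(3Cn)$. On each pair we repeat the test, doubling $m$ every time, \emph{until it passes}. When $p=q$ this raises the expected cost by a constant factor. When $\kl pq\ge\gamma$ the error probabilities are summable, so the test will probably never pass. The tester therefore accepts exactly when it gets through all the pairs within a fixed budget. A false alarm costs only some extra queries, so no union bound over the pairs is needed.

\begin{remark}
Several ingredients are borrowed. Localization through~\eqref{eq:AT} is the idea of~\cite{BCSV23}; see~\cite{CCKLW21} for the uniform distribution. Testing the $t$-th sample at a threshold proportional to $t$ comes from the \textsc{Find-element} procedure of~\cite[Section~2.2]{FJOPS15}. Doubling the effort on a candidate for as long as it looks promising is used to find biased coins in~\cite{GM16}, and the cost of a local call is also bounded in expectation in~\cite{GHKO25}. Our statistic is a version of the $\chi^2$ statistic of~\cite{ADK15}, made unbiased by the standard device of using two independent samples. Smoothing is a form of the mixing with the uniform distribution found in~\cite{Gol16,DKW18}. What we add is the direct comparison~\eqref{eq:compare}, which serves all values of $k$, $\eta$ and $\gamma$ at once, and the combination of these pieces.
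\end{remark}

\section{Preliminaries}

Throughout, $\KK$ is a set of $k\ge 2$ labels. The notation $\pi\ll\mu$ means that $\pi$ vanishes wherever $\mu$ does, and in that case $\kl{\pi}{\mu}=\sum_{x:\pi(x)>0}\pi(x)\ln(\pi(x)/\mu(x))\ge0$. We abbreviate $p_i^x=\pi_i(\cdot\mid x)$ and $q_i^x=\mu_i(\cdot\mid x)$.

\subsection{Sampling oracles and identity testing}

A query to the $\stanora$ returns a sample from $\pi$. A query $(i,x)$ to the $\coorora$, with $\pi_{n\setminus i}(x)>0$, returns a sample from $p_i^x$. Each answer uses fresh randomness. An \emph{identity tester} for $\mu$ with distance parameter $\eps$ outputs Yes with probability at least $2/3$ if $\pi=\mu$, and No with probability at least $2/3$ if $\kl\pi\mu\ge\eps$. As in~\cite{BCSV23}, it is promised that $\pi\ll\mu$; this holds automatically when $\mu$ has full support. Running time is counted in arithmetic operations.

\subsection{Coordinate balancedness}

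Call $\mu$ \emph{$\eta$-balanced} if every nonzero probability $q_i^x(a)$ is at least $\eta$. For such $\mu$, any $\pi\ll\mu$ and any $x$ with $\pi_{n\setminus i}(x)>0$, we have $p_i^x\ll q_i^x$, and hence
\begin{equation}
\label{eq:range}
0\le\kl{p_i^x}{q_i^x}\le\ln(1/\eta).
\end{equation}
The support of $q_i^x$ has at most $\kappa=\min\{k,\floor{1/\eta}\}$ labels. We may thus view $p_i^x$ and $q_i^x$ as distributions on a known set of exactly $\kappa$ labels, and $\eta\le1/\kappa$. If $\mu$ has full support, then $\kappa=k$.

\section{Identity Testing via Approximate Tensorization}

The following statement contains Theorem~\ref{thm:main} and places no growth conditions on the parameters.

\begin{theorem}
\label{thm:detailed}
Let $C\ge1$, $\eta\in(0,1/2]$ and $\eps>0$. Let $\mu$ be an $\eta$-balanced distribution on $\KK^n$ having approximate tensorization with constant $C$. Put
\[
\kappa=\min\{k,\floor{1/\eta}\},\qquad
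B=\sqrt\kappa\,\Big(1+2\ln\frac1{\kappa\eta}\Big),\qquad
L=\ln\Big(2+\frac{Cn\ln(1/\eta)}{\eps}\Big).
\]
There is an identity tester for $\mu$ with distance parameter $\eps$ that always makes
\[
O\Big(B\cdot\frac{Cn}{\eps}\cdot L\Big)
\]
queries to the $\coorora$ and the $\stanora$, with an absolute implied constant. It computes at most one conditional distribution $q_i^x$ per query, and otherwise runs in time polynomial in $n$, $k$, $C$, $1/\eps$ and $\log(1/\eta)$.
\end{theorem}

\subsection{Algorithm}
\label{subsec:alg}

The tester is Algorithm~\ref{alg:test}, with parameters
\[
\theta=\frac{\eps}{3Cn},\qquad
T=\floor{\frac{\ln(1/\eta)}{\theta}},\qquad
m_t=\ceil{\frac{8\cdot144\,B}{t\theta}},\qquad
Q=12\sum_{t=1}^T m_t .
\]

\begin{algorithm}[ht]
\caption{Identity testing for KL divergence}
\label{alg:test}
\DontPrintSemicolon
\textbf{Budget:} if more than $Q$ queries are ever required, stop and output No.\;
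\For{$t=1,\dots,T$}{
Draw $i\in[n]$ uniformly, and draw $x\sim\pi_{n\setminus i}$ with one query to the $\stanora$.\;
For $j=0,1,2,\dots$, run $\local(q_i^x,\,t\theta,\,2^jm_t)$ on fresh samples of $p_i^x$ from the $\coorora$, until some run passes.\;
}
Output Yes.\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:detailed}]
Imagine each of the $T$ rounds executed separately with no budget, and let $N_t\le\infty$ be the number of queries in round $t$. The $N_t$ are independent, and the output is Yes exactly when $\sum_tN_t\le Q$. Given $(i,x)$, the runs within a round are independent. By Lemma~\ref{lem:local}, applied on $\kappa$ labels, run $j$ errs with probability at most $2^{-j}/8$.

Let $\pi=\mu$. Run $j$ takes place only if the $j$ runs before it all err, so
\[
\E N_t\le 1+\sum_{j\ge0}8^{-j}\cdot 2^{j+1}m_t=1+\frac83m_t\le4m_t .
\]
By Markov's inequality, $\sum_tN_t>Q$ with probability at most $1/3$.

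Now let $\kl\pi\mu\ge\eps$, and put $Y=\kl{p_i^x}{q_i^x}$ for a pair $(i,x)$ drawn as in the algorithm. We have $\E Y\ge3\theta$ by~\eqref{eq:AT}, and $0\le\floor{Y/\theta}\le T$ by~\eqref{eq:range}. Therefore
\[
\sum_{t=1}^T\Pr(Y\ge t\theta)=\E\floor{Y/\theta}\ge2 .
\]
If the pair of round $t$ has $Y\ge t\theta$, the probability that some run passes is at most $\sum_{j\ge0}2^{-j}/8=1/4$. So $\Pr(N_t=\infty)\ge\frac34\Pr(Y\ge t\theta)$, and
\[
\Pr(\text{Yes})\le\prod_{t=1}^T\Big(1-\frac34\Pr(Y\ge t\theta)\Big)\le e^{-3/2}<\frac13 .
\]

It remains to bound $Q$. For $t\le T$ we have $t\theta\le\ln\frac1\eta=\ln\kappa+\ln\frac1{\kappa\eta}\le B$, so $m_t=O(B/(t\theta))$. Summing over $t$ gives $Q=O((B/\theta)\ln(2+T))=O(BCnL/\eps)$. Each round computes one $q_i^x$, and the remaining work is $O(n+k)$ operations per query.
\end{proof}

\subsection{Identity testing for KL divergence on a general domain}
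\label{subsec:local}

We now define $\local(q,\gamma,m)$. Sums run over the $k$ labels $a$, and we omit the argument $a$. Set
\[
s=\frac{\gamma}{6\Lambda},\qquad \tau=\frac sk,\qquad r=q+\tau,\qquad\text{so that}\quad\sum r=1+s .
\]
Let $\hat p_1$ and $\hat p_2$ be the empirical distributions of two independent batches of $m$ samples from $p$. The test passes if and only if
\[
Z=\sum\frac{(\hat p_1-r)(\hat p_2-r)}{r}\le 2s .
\]

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $f=p/r$ and $\lambda=\ln\frac1{k\eta}\ge0$, so that $\Lambda=1+2\lambda$. Since the batches are independent, the mean of $Z$ is
\[
A=\sum\frac{(p-r)^2}{r}=\sum r(f-1)^2 .
\]
As $r\ge\tau$, we have $\norm{f-1}_2^2\le A/\tau=kA/s$. The triangle inequality then gives
\begin{equation}
\label{eq:norm}
\norm f_2\le\sqrt k\,\big(1+\sqrt{A/s}\,\big)\le\frac{2\sqrt k}{s}\,(A+s).
\end{equation}

\medskip
\noindent\textbf{The mean.}
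We claim that
\begin{equation}
\label{eq:compare}
\kl pq\le\Lambda\,(A+s).
\end{equation}
Consider a label with $p>0$, and hence $q\ge\eta$. The inequality $\ln y\le y-1$ gives
\[
\ln\frac pr\le f-1,\qquad
\ln\frac rq\le\frac\tau q,\qquad
\ln\frac rq\le\ln(kr)+\lambda\le kr-1+\lambda .
\]
Averaging the last two bounds with weights $q/r$ and $\tau/r$ yields $\ln(r/q)\le s+\lambda\tau/r$. Add the first bound, multiply by $p$, and sum:
\[
\kl pq\le\sum p(f-1)+s+\lambda\tau\sum f .
\]
Here $\sum p(f-1)=A+\sum(p-r)=A-s$. By Cauchy--Schwarz and~\eqref{eq:norm}, $\tau\sum f\le\tau\sqrt k\norm f_2\le2(A+s)$. Thus $\kl pq\le A+2\lambda(A+s)$, which implies~\eqref{eq:compare}.

\medskip
\noindent\textbf{The variance.}
Let $w$ be a fixed vector and let $\hat p$ be either empirical distribution. The sum $\sum w\hat p/r$ is an average of $m$ independent copies of $w(X)/r(X)$ with $X\sim p$, so
\begin{equation}
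\label{eq:linear}
\Var\Big(\sum\frac{w\,(\hat p-r)}{r}\Big)\le\frac1m\sum\frac{p\,w^2}{r^2}=\frac1m\sum\frac{f\,w^2}{r}.
\end{equation}
Write $\Var Z=\E\Var(Z\mid\hat p_2)+\Var\E(Z\mid\hat p_2)$. Apply~\eqref{eq:linear} to the first term with $w=\hat p_2-r$, for which $\E w^2\le(p-r)^2+p/m$, and to the second term with $w=p-r$. We obtain
\[
\Var Z\le\frac1{m^2}\sum f^2+\frac2m\sum f\,\frac{(p-r)^2}{r}
\le\frac{\norm f_2^2}{m^2}+\frac{2\norm f_2A}{m}
\le(u^2+2u)(A+s)^2,
\]
where $u=2\sqrt k/(ms)$ and the last step is~\eqref{eq:norm}. By Chebyshev's inequality,
\[
\Pr\Big(|Z-A|\ge\frac{A+s}{2}\Big)\le\min\{1,\,4u^2+8u\}\le12u=\frac{144\,\Lambda\sqrt k}{m\gamma}.
\]

Outside this event the test does not err. If $p=q$, then $A=\sum\tau^2/r\le k\tau=s$, so $Z<(3A+s)/2\le2s$. If $\kl pq\ge\gamma=6\Lambda s$, then $A\ge5s$ by~\eqref{eq:compare}, so $Z>(A-s)/2\ge2s$.
\end{proof}

\subsection{Applications}

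We first check that Theorem~\ref{thm:detailed} gives every bound in \cite[Theorem~4.1]{BCSV23}.

\begin{corollary}
\label{cor:three}
For every $\eps>0$, the tester of Theorem~\ref{thm:detailed} makes
\begin{equation}
\label{eq:min}
O\Big(\min\Big\{\frac1{\sqrt\eta},\ \sqrt k\log\frac1\eta\Big\}\cdot\frac{Cn}{\eps}\cdot L\Big)
\end{equation}
queries. In particular, suppose that $\log C$ and $\log\log(1/\eta)$ are $O(\log n)$, and that $\eps\le n^{1-c}$ for a constant $c>0$. Then the number of queries is
\[
O\Big(\min\Big\{\frac{C}{\sqrt\eta}\cdot\frac n\eps\log^3\frac n\eps,\ \ C^2\sqrt k\log\frac1\eta\cdot\frac{n^2}{\eps^2}\log^2\frac n\eps\Big\}\Big),
\]
and for $k=2$ it is $O\big(C\log\frac1\eta\cdot\frac n\eps\log^3\frac n\eps\big)$.
\end{corollary}

\begin{proof}
With $y=1/\sqrt{\kappa\eta}$ we have $B=\sqrt\kappa\,(1+4\ln y)\le4\sqrt\kappa\,y=4/\sqrt\eta$. Also $B\le\sqrt k\,(1+2\ln\frac1\eta)=O(\sqrt k\log\frac1\eta)$, because $\eta\le1/2$. This proves~\eqref{eq:min}. Under the further hypotheses, $L=O(\log(n/\eps))$ and $Cn/\eps\ge1$, so the three bounds follow from~\eqref{eq:min}.
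\end{proof}

The condition on $\eps$ serves only to rewrite~\eqref{eq:min} in the form used in~\cite{BCSV23}. Some such condition is implicit there, since $\log(n/\eps)$ vanishes at $\eps=n$ and that proof makes the same substitution $L=O(\log(n/\eps))$.

In the applications of~\cite{BCSV23} to balanced product distributions, sparse Ising models in the uniqueness region and distributions under Dobrushin's condition, $C$ and $\eta$ are constants. For each of these families the factor $\log^3(n/\eps)$ therefore improves to $\log(n/\eps)$.

\begin{remark}
The same proof covers the $\subcora$. By the chain rule, \eqref{eq:AT} holds with equality and $C=1$ for every $\mu$ if $x$ is taken to be the first $i-1$ coordinates of a sample from $\pi$. Suppose that the conditional distributions of $\mu$ given such prefixes can be computed, and that their nonzero probabilities are at least $b\in(0,1/2]$. Drawing $(i,x)$ in this way in Algorithm~\ref{alg:test} gives the bound~\eqref{eq:min} with $C=1$ and $\eta=b$. This recovers \cite[Theorem~7.2]{BCSV23}.
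\end{remark}

\section{Conclusion and Open Problems}

One smoothed $\chi^2$ statistic, repeated until it passes, suffices for identity testing under approximate tensorization. For the uniform distribution on $\{0,1\}^n$, Theorem~\ref{thm:main} is within a single logarithmic factor of the $\Omega(n/\eps)$ lower bound of~\cite{BCSV23}. That factor is the harmonic sum in the budget $Q$, and it arises because the scale of the local divergences is unknown. We do not know whether it is necessary.

\end{document}
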